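# On the Limits of Bounded Cost Ratios in the Envy-free Allocation of Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy-freeness up to any chore (EFX) for three agents with monotone cost functions. Yin and Mehta proved that the weaker notion tEFX is attainable when two agents have additive costs whose largest and smallest values differ by a factor of at most two. Afshinmehr et al. showed that one such agent suffices. We prove that the latter guarantee cannot be raised to EFX. For every $r\in(3/2,2)$ there is an instance with no EFX allocation in which one agent is additive and has only two cost values, in ratio $r$. All three agents order the single chores identically, and the other two cost functions can be made either submodular or arbitrarily close to additive.

We also show that, with two additive agents, two is the exact ratio up to which one can always make them EFX and a third, unrestricted agent envy-free. Finally, if no agent is additive, EFX can fail even when all marginal costs are arbitrarily close to one.

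## 1 Introduction

Fair division asks how to share a set of items among agents whose preferences differ. For indivisible items envy cannot always be avoided, so one asks that it vanish after a small hypothetical change. The best known demand of this kind is envy-freeness up to any item (EFX) [5]. This paper concerns chores, and asks which assumptions on the costs of three agents secure EFX.

**EFX for goods.** Three additive agents always have an EFX allocation [6]. Akrami et al. [2] showed that a single additive agent is enough, the other two being arbitrary monotone agents. With three unrestricted agents EFX can fail [3].

**EFX for chores.** Existence is known for additive costs with an identical ordering of the chores [15], and for additive leveled costs, where larger bundles always cost more [11]. Yin and Mehta [16] proved existence for three agents when two have additive, collective and identically ordered costs and the third is unrestricted. Kobayashi, Mahara and Sakamoto [13] removed collectivity and extended the result to any number of agents, all but one of them additive and identically ordered.

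On the negative side, Christoforidis and Santorinaios [9] gave a three-agent counterexample with superadditive costs, and Christoforidis [8] refined it for subadditive and submodular costs. None of the three agents in these examples is additive. He and Tao [12] gave additive counterexamples for four or more agents; in their four-agent instance the largest cost is twenty times the smallest. The case of three additive agents is open beyond eight chores [17].

**Envy-freeness up to transferring any chore (tEFX).** In this relaxation, the chore removed from the envious agent is also added to the envied bundle. Yin and Mehta [16] obtained tEFX for three agents when two of them are additive and 2-ratio-bounded. Afshinmehr et al. [1] obtained it when only one of them is. In view of the theorem of [2] for goods, it is natural to ask whether this last hypothesis already gives EFX.

### 1.1 Our Contributions

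All of our results are for three agents.

**Non-existence of EFX with one additive 2-ratio-bounded agent.** The answer to the question above is no. EFX can fail when the additive agent has two cost values in any ratio $r\in(3/2,2)$ (Theorem 4.1). In our instance every hypothesis of the EFX theorem of [16] holds, except that agent 2 is only approximately additive. The approximation can be made arbitrarily good. Thus the positive results of [13, 16] cannot accommodate a second non-additive agent, and tEFX cannot be replaced by EFX in [1].

**An exact ratio for letting the third agent choose.** The proofs in [16] improve a partition using only the first two cost functions, aiming at a point where agent 3 can take her favorite bundle. We show that such a partition always exists if the first two agents are additive and 2-ratio-bounded. For every larger ratio it may not exist, already with six chores (Theorem 5.1). This limits that approach to general additive costs. It does not rule out EFX itself.

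**Non-existence of EFX with nearly uniform costs.** One agent who only counts her chores is enough for EFX (Proposition 6.1, by an argument of [1]). However, EFX can fail when all three agents merely have marginal costs in $[1-\varepsilon,1+\varepsilon]$ (Theorem 6.2). For goods, leveled valuations always admit EFX [7].

Adding agent-specific surcharges to an additive function is an idea from [9]. The obstruction of [12], a bundle that is either too light for an observer or too heavy for its owner, also appears in our instance. Our main task is to produce such an obstruction when no chore costs twice as much as another.

## 2 Preliminaries

Let $N=\{1,2,3\}$ and let $M$ be a finite set of chores. Each cost function $c_i:2^M\to\mathbb R_{\ge0}$ is monotone and has $c_i(\emptyset)=0$. An allocation is a partition $X=(X_1,X_2,X_3)$ of $M$. We write $S\setminus e$ for $S\setminus\{e\}$ and $S\cup e$ for $S\cup\{e\}$.

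Agent $i$ *strongly envies* agent $j$ if $c_i(X_i\setminus e)>c_i(X_j)$ for some $e\in X_i$. An allocation is *EFX* if there is no strong envy. A bundle of a partition is *EFX-feasible* for an agent if she would strongly envy no one on receiving it. Agent $i$ is *envy-free* if $c_i(X_i)\le c_i(X_j)$ for all $j$.

**Definition 2.1** (following [16]).

- A cost function is *$\alpha$-ratio-bounded* if all single chores have positive cost, and the largest such cost is at most $\alpha$ times the smallest.
- It is *collective* if every set of at least two chores costs more than every single chore.
- Two cost functions are *IDO* if they order the single chores identically.

The next observation is the final step of the proofs in [2, 16]. A partition with this property is what the literature calls a solution with a secretive agent [4].

**Lemma 2.2.** *Suppose $X_1$ and $X_3$ are EFX-feasible for agent 1, and $X_2$ and $X_3$ are EFX-feasible for agent 2. Then, for any $c_3$, the bundles can be assigned so that the allocation is EFX and agent 3 is envy-free.*

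*Proof.* Agent 3 takes her cheapest bundle. If it is $X_i$ with $i\in\{1,2\}$, then agent $i$ takes $X_3$. Every other agent $j\in\{1,2\}$ takes $X_j$. ∎

Our constructions use a standard application of the Lovász local lemma [10]. That lemma states the following. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ others. If $\mathrm e\,p\,(D+1)\le1$, then with positive probability none of the events occurs.

**Lemma 2.3.** *Let $q\in\{2,3\}$, let $k$ be sufficiently large, and let $|V|\le3k+5$. The $k$-subsets of $V$ can be colored with $q$ colors so that every $(k+1)$-subset of $V$ contains a $k$-subset of each color. For $q=2$, every $k\ge10$ works.*

*Proof.* Color the $k$-subsets independently and uniformly. A given $(k+1)$-set misses some color with probability at most $p=q(1-1/q)^{k+1}$. This event is mutually independent of the events for all $(k+1)$-sets that share no $k$-subset with it. At most $D=(k+1)(2k+4)$ other $(k+1)$-sets do share one.

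The quantity $\mathrm e\,p\,(D+1)$ tends to $0$ as $k$ grows. For $q=2$ it equals $265\,\mathrm e/1024<1$ at $k=10$ and decreases afterwards. ∎

## 3 Technical Overview

The main instance has many heavy chores and five light ones. Agent 1 is additive. Agents 2 and 3 pay a surcharge on any bundle that contains a light chore together with at least $k$ heavy chores. The size of the surcharge is given by a *rank*.

The two non-additive agents differ in only one respect. A bundle with a light chore and exactly $k$ heavy chores has a high rank for one of them and a low rank for the other, as decided by the coloring of Lemma 2.3. This has two effects.

- If agent 1 holds such a bundle, then one of the other two agents sees it as cheap.
- If agent 2 or 3 holds such a bundle plus one more heavy chore, she can remove a chore and keep a high rank.

So $k$ heavy chores are too few for an observer, while $k+1$ are too many for the owner.

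The proof first excludes allocations in which some bundle has no light chore. This is where we use $r<2$. The five light chores are then split as $(3,1,1)$ or $(2,2,1)$, and the ranks exclude every remaining allocation but one type. In that type, agent 1 holds $k+2$ heavy chores and one light chore, while another agent holds $k$ heavy and three light chores. Agent 1 rejects this exactly when two heavy chores cost more than three light ones, that is, when $r>3/2$.

## 4 EFX Non-existence for One Additive 2-ratio-bounded Cost Function

**Theorem 4.1.** *For every $r\in(3/2,2)$ and every integer $k\ge10$, there is an instance with three agents and $3k+10$ chores that has no EFX allocation and has the following properties.*

1. *$c_1$ is additive, and every chore costs $1$ or $1/r$.*
2. *$c_2$ and $c_3$ are monotone, and there is an additive function $d$ with $d\le c_i\le(1+90/k)\,d$ for $i\in\{2,3\}$.*
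3. *All three cost functions are collective, 2-ratio-bounded and IDO.*

*For $r=9/5$ we have $d=c_1$.*

Let $M=H\cup L$, where $H$ consists of $3k+5$ *heavy* chores and $L=\{\ell_1,\dots,\ell_5\}$ consists of five *light* chores. For a bundle $S$ put
$$h(S)=|S\cap H|-k,\qquad \lambda(S)=|S\cap L|.$$
In every allocation, the three values of $h$ sum to $5$, and so do the three values of $\lambda$.

Let $a=1/r$, so that $1/2<a<2/3$. Define
$$c_1(S)=|S\cap H|+a\,\lambda(S),\qquad d(S)=|S\cap H|+\tfrac59\,\lambda(S).$$

By Lemma 2.3, fix a coloring $\chi$ of the $k$-subsets of $H$ with the colors $2$ and $3$, such that every $(k+1)$-subset of $H$ contains both colors. For a bundle with $\lambda(S)\ge1$ and $h(S)\ge0$, let
$$R(S)=\begin{cases}
1+t & \text{if } S\cap L=\{\ell_t\}\text{ and } h(S)\le2,\\
7 & \text{if } \lambda(S)=1\text{ and } h(S)=3,\\
8 & \text{if } \lambda(S)\ge2\text{ and } h(S)\le3,\\
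9 & \text{if } h(S)\ge4.
\end{cases}$$
The first line takes values from $2$ to $6$. For $i\in\{2,3\}$, the *rank* of $S$ is
$$\rho_i(S)=\begin{cases}
0 & \text{if } \lambda(S)=0\text{ or } h(S)<0,\\
1 & \text{if } \lambda(S)\ge1,\ h(S)=0\text{ and } \chi(S\cap H)\ne i,\\
R(S) & \text{otherwise,}
\end{cases}$$
and her cost function is
$$c_i(S)=d(S)+10\,\rho_i(S).$$

**Lemma 4.2.** *The instance has properties 1–3, and $c_2,c_3$ are strictly monotone.*

*Proof.* Adding a chore never decreases $R$. Adding a light chore changes neither $h$ nor the color. Adding a heavy chore to a bundle of positive rank gives $h\ge1$, where $\rho_i=R$. As $\rho_i\le R$ wherever $R$ is defined, it follows that $\rho_i$ is monotone. Since $d$ is strictly monotone, so is $c_i$.

The surcharge is at most $90$, and it vanishes unless $d(S)\ge k$. This gives property 2. Single chores carry no surcharge, and both $a$ and $5/9$ lie in $(1/2,1)$. This gives property 3. Property 1 holds by definition. ∎

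**Lemma 4.3.** *Let $i\in\{2,3\}$, $\lambda(S)\ge1$ and $h(S)\ge1$. There is a heavy chore $e\in S$ with $\rho_i(S\setminus e)=R(S\setminus e)\ge2$.*

*Proof.* If $h(S)\ge2$, any heavy chore will do. If $h(S)=1$, then $S\cap H$ has $k+1$ elements, and we choose $e$ so that $(S\cap H)\setminus e$ has color $i$. ∎

For the rest of the proof, **we subtract $k$ from the cost of every bundle**. This affects no comparison. Costs now read
$$c_1(S)=h(S)+a\lambda(S),\qquad c_i(S)=h(S)+\tfrac59\lambda(S)+10\rho_i(S)\quad(i\in\{2,3\}).$$
Call a bundle *pure* if it has no light chore. A pure bundle $P$ costs $h(P)$ to every agent. For $i\in\{2,3\}$ we will repeatedly use
$$h(S)<0\ \Longrightarrow\ c_i(S)\le-1+\tfrac{25}{9}<2,\tag{1}$$
$$\rho_i(S)\ge1\ \Longrightarrow\ c_i(S)\ge10.\tag{2}$$

Suppose for a contradiction that $X$ is an EFX allocation. We distinguish cases by the number of pure bundles, which is at most two.

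### Case 1: two bundles are pure

Let $P$ and $Q$ be the pure bundles, and let $S$ be the bundle with all five light chores. Then $|h(P)-h(Q)|\le1$, since otherwise the owner of the larger pure bundle strongly envies the owner of the smaller.

Suppose $h(S)\ge0$. Then $h(P)+h(Q)\le5$, so one pure bundle costs at most $2$. Remove a light chore from $S$. What remains costs at least $4a>2$ to agent 1, and at least $10$ to agents 2 and 3 by (2). So the owner of $S$ has strong envy.

Suppose $h(S)<0$. Then $h(P)+h(Q)\ge6$, so $h(P),h(Q)\ge3$. Agent 2 or agent 3 owns a pure bundle, and it costs her at least $2$ after removing a chore. By (1), she strongly envies the owner of $S$.

### Case 2: exactly one bundle is pure

Let $P$ be the pure bundle. Each of the other two bundles has between one and four light chores.

**Proposition 4.4.** *If $i\in\{2,3\}$ and $X_i\ne P$, then either $h(X_i)<0$, or $h(X_i)=0$ and $\lambda(X_i)=1$.*

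*Proof.* Otherwise $h(X_i)\ge1$, or else $h(X_i)=0$ and $\lambda(X_i)\ge2$. Remove a heavy chore in the first situation and a light chore in the second. The remainder has positive rank, so it costs at least $10$.

Let $T$ be the other non-pure bundle. If $h(T)<0$, then $c_i(T)<2$ by (1). If $h(T)\ge0$, then $c_i(P)=h(P)\le5$. Either way agent $i$ has strong envy. ∎

Fix $i\in\{2,3\}$ with $X_i\ne P$, and let $j$ be the other agent in $\{2,3\}$. By Proposition 4.4, $h(X_i)\le0$, and so
$$c_1(X_i)\le4a<3.\tag{3}$$

Suppose $X_1=P$. Proposition 4.4 also gives $h(X_j)\le0$, so $h(X_1)\ge5$. After removing a chore, agent 1 still pays at least $4$. By (3), she strongly envies agent $i$.

Hence $X_j=P$. We claim that $h(X_i)<0$ or $h(X_1)<0$. Indeed, if $h(X_i)=0$, then $\lambda(X_i)=1$ and $\lambda(X_1)=4$. Removing a light chore from $X_1$ and comparing with $X_i$ gives $h(X_1)+3a\le a$, so $h(X_1)<0$.

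By the claim and (1), some other bundle costs agent $j$ less than $2$. Since she has no strong envy, $h(P)\le2$. Therefore $h(X_1)=5-h(P)-h(X_i)\ge3$. After removing a light chore, agent 1 still pays at least $3$. By (3), she strongly envies agent $i$.

### Case 3: no bundle is pure

The light chores are now split as $(3,1,1)$ or $(2,2,1)$, in some order.

**Proposition 4.5.** *Every bundle of $X$ has $0\le h\le5$. Moreover, if $i\in\{2,3\}$ and $h(X_i)\ge1$, then for every heavy $e\in X_i$ and every other bundle $T$ of $X$,*
$$R(X_i\setminus e)\le\rho_i(T).\tag{4}$$

*Proof.* Suppose $h(X_2),h(X_3)\le0$. Then $h(X_1)\ge5$, and agent 1 pays at least $5$ after removing a light chore, whereas $c_1(X_2)\le3a$. This is impossible.

So some $i\in\{2,3\}$ has $h(X_i)\ge1$. By Lemma 4.3 and (2), she pays at least $10$ after removing a suitable chore. By (1), no bundle can then have $h<0$. As the values of $h$ sum to $5$, all of them lie in $[0,5]$.

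Consequently every bundle $T$ of $X$ satisfies $h(T)+\frac59\lambda(T)<10$. Let $i\in\{2,3\}$ be any agent with $h(X_i)\ge1$, and take $e$ from Lemma 4.3. Then
$$10\,R(X_i\setminus e)\le c_i(X_i\setminus e)\le c_i(T)<10\,(\rho_i(T)+1).$$
This proves (4), because $R(X_i\setminus e)$ is the same for every heavy $e\in X_i$. ∎

#### Case 3.1: $h(X_1)=0$

Let $j=\chi(X_1\cap H)$, and let $i$ be the other agent in $\{2,3\}$. Then $\rho_i(X_1)=1$. Since $R\ge2$, inequality (4) forces $h(X_i)=0$. Thus $h(X_j)=5$, and the left side of (4) for agent $j$ is $9$. But $\rho_j(X_1)\le8$, a contradiction.

#### Case 3.2: $h(X_1)\ge1$, and $h(X_i)=0$ for some $i\in\{2,3\}$

Removing a light chore from $X_1$ and comparing with $X_i$ gives
$$h(X_1)+a\,(\lambda(X_1)-1)\le a\,\lambda(X_i)\le3a<2.$$
Hence $h(X_1)=1$. Since $a<1$, the first inequality also gives $\lambda(X_1)<\lambda(X_i)$. In both possible splits of the light chores, this implies $\lambda(X_1)=1$.

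The remaining agent $j$ has $h(X_j)=4$, so the left side of (4) for her is at least $7$. But $\rho_j(X_1)\le6$, a contradiction.

#### Case 3.3: every bundle has $h\ge1$

Now every bundle has $h\le3$, and its rank is $R$ for both agents 2 and 3. Some bundle has exactly one light chore, and hence rank at most $7$.

If $i\in\{2,3\}$ had $\lambda(X_i)\ge2$, the left side of (4) would be $8$, which is impossible. So $\lambda(X_2)=\lambda(X_3)=1$ and $\lambda(X_1)=3$.

Removing a light chore from $X_1$ gives $h(X_1)+2a\le h(X_i)+a$ for $i=2,3$. Thus both $h(X_2)$ and $h(X_3)$ exceed $h(X_1)\ge1$. As the three values sum to $5$, we get $h(X_1)=1$ and $h(X_2)=h(X_3)=2$.

Let agents 2 and 3 hold $\ell_s$ and $\ell_t$ in some order, with $s<t$. For the owner of $\ell_t$, inequality (4) reads $1+t\le1+s$, a contradiction.

Every case is impossible, and Theorem 4.1 follows. ∎

**Corollary 4.6.** *For every $r\in(3/2,2)$, there is an instance with 40 chores and no EFX allocation in which $c_1$ is additive with two cost values in ratio $r$, and $c_2,c_3$ are monotone and submodular.*

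*Proof.* We use the observation of [3] that the order of the bundles can be realized by a submodular function. Take $k=10$. For $i\in\{2,3\}$, let $n_i(S)$ be the number of distinct values of $c_i$ below $c_i(S)$, and put $f_i(S)=1-2^{-n_i(S)}$.

The function $f_i$ orders bundles exactly as $c_i$ does, so there is still no EFX allocation. For $S\subsetneq T$ and $e\notin T$, strict monotonicity gives
$$f_i(S\cup e)-f_i(S)\ge2^{-n_i(S)-1}\ge2^{-n_i(T)}>f_i(T\cup e)-f_i(T).$$
So $f_i$ is submodular. ∎

**Remark.** The bound $3/2$ is exact for this construction. If $1\le r\le3/2$, choose bundles with $(h,\lambda)$ equal to $(2,1)$, $(0,3)$ and $(3,1)$ for agents 1, 2 and 3. Let the heavy part of $X_2$ have color $3$, and let agent 3's light chore have a smaller index than agent 1's. This allocation is EFX.

## 5 An Envy-free Third Agent for Two Additive Cost Functions

We now keep two additive agents, as in [16], but drop the IDO assumption.

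**Theorem 5.1.**

1. *If $c_1$ and $c_2$ are additive and 2-ratio-bounded, then for every monotone $c_3$ there is an EFX allocation in which agent 3 is envy-free.*
2. *For every $r\in(2,3)$, there is a six-chore instance with additive $c_1,c_2$, whose chore costs lie in $\{1,r\}$, and monotone $c_3$, in which no EFX allocation leaves agent 3 envy-free.*

The first part is included to show that the second is tight. It uses the standard device of grouping chores consecutively in the orders of two agents; see [14] for the case of two bundles.

*Proof of part 1.* Scale so that every chore costs between $1$ and $2$ to agents 1 and 2. Write $|M|=3q+t$ with $t\in\{0,1,2\}$. If $t\ge1$, set aside a chore $e_1$ that is cheapest for agent 1. If $t=2$, also set aside a chore $e_2$ that is cheapest for agent 2 among the rest.

Each of the two agents sorts the remaining $3q$ chores by cost and cuts her list into $q$ consecutive triples. Form a bipartite multigraph whose vertices are these triples, with each chore an edge joining the two triples that contain it. The multigraph is 3-regular, so by König's theorem it splits into three perfect matchings $A_1,A_2,A_3$.

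Each $A_s$ contains one chore from every triple of agent $i\in\{1,2\}$. The cost ranges of her consecutive triples have total length at most $2-1$. Therefore
$$|c_i(A_s)-c_i(A_{s'})|\le1\quad\text{for all } s,s'.\tag{5}$$
Every chore costs at least $1$, so each $A_s$ is EFX-feasible for both agents. It stays so when chores are added to the other bundles.

Label the bundles so that $A_1$ is cheapest for agent 1 and $c_2(A_2)\le c_2(A_3)$. Add $e_1$ to $A_1$ and $e_2$ to $A_2$, whenever these chores exist. Call the resulting bundles $X_1$, $X_2$ and $X_3=A_3$.

If $e_1$ exists, removing any chore from $X_1$ leaves agent 1 a cost of at most $c_1(A_1)$. So $X_1$ is EFX-feasible for her.

If $e_2$ exists, removing any chore from $X_2$ leaves agent 2 a cost of at most $c_2(A_2)$. This is at most $c_2(X_3)$, and by (5) it is at most $c_2(A_1)+1\le c_2(X_1)$. So $X_2$ is EFX-feasible for her.

Lemma 2.2 now applies. ∎

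*Proof of part 2.* There are four chores of type $B$ and two of type $C$, with the following costs.

| | type $B$ | type $C$ |
|---|---|---|
| agent 1 | $1$ | $r$ |
| agent 2 | $r$ | $1$ |

Let $c_3(S)=|S|$, except that a pair of type $BB$ costs $2.1$ and a pair of type $BC$ costs $2.2$. This function is monotone. Suppose $X$ is EFX and agent 3 is envy-free. Then $X_3$ has the smallest cardinality, so it has at most two chores.

- **$X_3$ is empty.** Agents 1 and 2 can hold only one chore each, which is too few.
- **$X_3$ is one chore of type $B$.** It costs $1$ to agent 1, so she holds at most two chores. It costs $r$ to agent 2. Any three chores include one of type $B$, and so cost agent 2 at least $r+1$ after removing the cheapest. Hence she too holds at most two chores, and at most five chores are allocated.
- **$X_3$ is one chore of type $C$.** It costs $1$ to agent 2. Any two of the other chores include one of type $B$, so she holds at most one chore. Agent 1 then holds at least four, and pays at least $3>r=c_1(X_3)$ after removing one.
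- **The bundles have types $BB,BB,CC$.** Agent 3 must hold $CC$, so agent 2 holds $BB$. After removing a chore she pays $r>2=c_2(X_3)$.
- **The bundles have types $BB,BC,BC$.** Agent 3 must hold $BB$, so agent 1 holds $BC$. After removing its chore of type $B$ she pays $r>2=c_1(X_3)$.

Each case is a contradiction. ∎

The instance in part 2 does have EFX allocations: give $BB$ to agent 1 and $BC$ to each of the others. What fails above ratio two is letting agent 3 choose first.

## 6 Uniform and Nearly Uniform Cost Functions

Theorem 4.1 cannot extend to $r=1$. The proof below is the tEFX argument of [1], specialized to equal costs.

**Proposition 6.1.** *If $c_1(S)=|S|$ and $c_2,c_3$ are monotone, then an EFX allocation exists.*

*Proof.* By the perturbation in [16, Lemma 2.1], we may assume that $c_2$ gives distinct costs to distinct bundles. Take a partition that maximizes the smallest $c_2$-cost of a bundle. All three bundles are EFX-feasible for agent 2. Otherwise, moving the offending chore to her cheapest bundle would raise the minimum.

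Let $Z$ be a bundle of smallest cardinality, and let $U$ and $V$ be the other two. While $|U|,|V|\ge|Z|+2$, choose $W\in\{U,V\}$ and $e\in W$ to maximize $c_2(W\setminus e)$, and move $e$ to $Z$.

The bundle that loses $e$ stays EFX-feasible for agent 2 by monotonicity. The other bundle in $\{U,V\}$ stays EFX-feasible by the choice of $e$. Also, $Z$ remains a bundle of smallest cardinality.

At the end one of the two bundles, say $U$, has at most $|Z|+1$ chores. Then $Z$ and $U$ are EFX-feasible for agent 1, while $V$ and $U$ are EFX-feasible for agent 2. Apply Lemma 2.2. ∎

This guarantee does not survive a small non-additive perturbation of all three agents.

**Theorem 6.2.** *For every $\varepsilon\in(0,1)$, there is a three-agent instance with no EFX allocation in which every marginal cost $c_i(S\cup e)-c_i(S)$, for $e\notin S$, lies in $[1-\varepsilon,1+\varepsilon]$.*

*Proof.* Let $|M|=3k+2$ with $k$ large, and color the $k$-subsets of $M$ with the colors $1,2,3$ as in Lemma 2.3. Put $c_i(S)=k+\varepsilon$ if $S$ is a $k$-set of color $i$, and $c_i(S)=|S|$ otherwise. All marginal costs lie in the stated range.

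In an EFX allocation the bundle sizes differ by at most one, so they are $k$, $k+1$ and $k+1$. Two agents hold $k+1$ chores. For at least one of them, say $i$, the smallest bundle does not have color $i$, and so costs her $k$. She can remove a chore from her own bundle so as to leave a set of color $i$, which costs her $k+\varepsilon$. Hence she has strong envy. ∎

## 7 Conclusion and Future Work

For three agents with monotone costs, we have shown the following.

1. With two additive agents, an EFX allocation that leaves the third agent envy-free is guaranteed up to cost ratio two, and for no larger ratio.
2. With one additive agent, EFX is not guaranteed under any ratio bound above $3/2$. In particular, it is not guaranteed in the range where [1] provides tEFX.
3. With no additive agent, EFX is not guaranteed under any bound above $1$ on the ratio of marginal costs.

The first and third thresholds are exact. We have not determined the second: by Proposition 6.1 and Theorem 4.1, it lies between $1$ and $3/2$. Our results also leave open whether EFX always exists with two general additive agents and one monotone agent, and whether tEFX always exists for three monotone agents.
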